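# A ONE-STEP DRIFT PROOF OF THE BORKAR–MEYN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Borkar–Meyn theorem states that a stochastic approximation algorithm is stable whenever its fluid-limit ODE is asymptotically stable. We give a short proof under the original hypotheses. Subtracting a running average of the noise from the iterates leaves a sequence that is controlled by a Lipschitz Lyapunov function. This leads to a single one-step drift inequality, from which we obtain (i) almost sure boundedness for tapering stepsizes; (ii) mean square boundedness for small nonvanishing stepsizes; (iii) the accompanying convergence theorem and error bounds. The iterates are never rescaled, interpolated, or divided into time blocks, and nothing is smoothed.

**Key words.** stochastic approximation, ODE method, stability, Lyapunov function, averaged noise

**AMS subject classifications.** 62L20, 93E15

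## 1. Introduction

We study the recursion in $\mathbb R^d$

$$X(n+1)=X(n)+a(n)\big[h(X(n))+M(n+1)\big],\qquad n\ge0, \tag{1.1}$$

with a Lipschitz function $h$, stepsizes $a(n)>0$, and martingale difference noise $M(n)$. Two ordinary differential equations (ODEs) are attached to it. One is the mean flow

$$\dot x(t)=h(x(t)), \tag{1.2}$$

and the other is the fluid model

$$\dot x(t)=h_\infty(x(t)),\qquad h_\infty=\lim_{r\to\infty}h_r,\qquad h_r(x)=h(rx)/r. \tag{1.3}$$

Borkar and Meyn [3, Theorem 2.1] proved that the iterates are stable if the origin is asymptotically stable for (1.3). The purpose of this paper is to give a simpler proof of their theorem.

The original proof cuts time into blocks, divides the iterates in each block by a random scale factor, and interpolates. Moment bounds for the rescaled process and discrete Gronwall inequalities then show that it tracks an ODE over each block. The tracking estimate is made twice: pathwise for tapering stepsizes, and in mean square for bounded ones. Blocks and rescaling also underlie the textbook proof [1, Chapter 3] and the extensions to set-valued drift [10] and Markovian noise [2, 8].

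A one-step Lyapunov argument would avoid all of this. The usual obstacle is smoothness: the noise is removed by a Taylor expansion, while the Lyapunov functions most easily built from a Lipschitz ODE need not be differentiable. Vidyasagar [13] gives a martingale proof for tapering stepsizes by constructing a Lyapunov function with bounded Hessian. His construction requires that (1.2) be globally exponentially stable and that $h$ be $C^2$ with decaying second derivatives, neither of which is assumed in [3, Theorem 2.1]. Another approach, used for contractions and for systems with a given Lyapunov function, is to smooth by a Moreau envelope [6, 9].

Here we change variables instead. Set

$$Z(n+1)=(1-a(n))Z(n)+a(n)M(n+1),\qquad Z(0)=0, \tag{1.4}$$

and $Y(n)=X(n)-Z(n)$. Subtracting (1.4) from (1.1) gives

$$Y(n+1)=Y(n)+a(n)\big[h(X(n))+Z(n)\big]. \tag{1.5}$$

The new noise $M(n+1)$ does not appear in (1.5), so a Lipschitz Lyapunov function $V$ is enough to control $Y$. It does appear in (1.4), but $\|Z\|^2$ can be expanded exactly. For a suitable constant $\kappa$, the sum

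$$S(n)=V(Y(n))^2+2\kappa\|Z(n)\|^2 \tag{1.6}$$

satisfies, whenever $a(n)$ is small,

$$\mathsf E[S(n+1)\mid\mathcal F_n]\le(1-\gamma a(n))S(n)+Ca(n)^2. \tag{1.7}$$

This is the inequality familiar from stochastic gradient descent on a strongly convex function. Each half of the theorem follows from it in a few lines.

The ingredients have earlier sources. The decomposition (1.4)–(1.5) was used by Bravo and Cominetti [4] for nonexpansive maps, and a noise recursion like (1.4) already appears in Tsitsiklis [12]. The closest work is that of Chandak [5]. He uses the decomposition to avoid smoothing when $h(x)=f(x)-x$ with $f$ a contraction in some norm, and completes his mean square analysis by an induction on moments. Our estimate (3.7) is the counterpart of his Lemma 3. The formula for $V$ is the classical construction of Yoshizawa [14], and such functions were applied to one-step discretizations by Kloeden and Lorenz [7]. The deterministic Lemma 3.1 reproves the content of [3, Lemmas 4.1 and 4.4], and the supermartingale argument is that of Robbins and Siegmund [11]. What is added here is the observation that Yoshizawa's function can take the place of the contraction norm, and that the joint function (1.6) then reduces the whole theorem to (1.7).

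Section 2 states the results and section 3 proves them. The proof of the stability theorem lies entirely in section 3.1. Beyond elementary analysis, it uses only Gronwall's inequality for ODEs and the convergence of nonnegative supermartingales.

## 2. Main results

Throughout, $\|\cdot\|$ is the Euclidean norm, $X(0)\in\mathbb R^d$ is arbitrary, and $\mathcal F_n=\sigma(X(i),M(i),\,i\le n)$. The assumptions are those of [3].

**(A1)** The function $h$ is Lipschitz, the limit $h_\infty$ in (1.3) exists pointwise, and the origin is an asymptotically stable equilibrium of (1.3).

**(A2)** There is a constant $C_0<\infty$, independent of $X(0)$, such that for all $n\ge0$,

$$\mathsf E[M(n+1)\mid\mathcal F_n]=0,\qquad \mathsf E\big[\|M(n+1)\|^2\mid\mathcal F_n\big]\le C_0\big(1+\|X(n)\|^2\big).$$

The stepsizes are deterministic, and either tapering or bounded:

**(TS)** $0<a(n)\le1$, $\ \sum_n a(n)=\infty$, and $\sum_n a(n)^2<\infty$.

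**(BS)** $0<\underline\alpha\le a(n)\le\overline\alpha<1$ for all $n$.

### 2.1. Stability and convergence

The three theorems below carry the same numbers as in [3]. The first is the main one.

**Theorem 2.1** (Borkar and Meyn). *Let* (A1) *and* (A2) *hold.*

(i) *Under* (TS), $\sup_n\|X(n)\|<\infty$ *almost surely (a.s.) for every* $X(0)$.

(ii) *There are* $\alpha^*>0$ *and* $C_1<\infty$ *such that, under* (BS) *with* $\overline\alpha\le\alpha^*$ *and for every* $X(0)$,

$$\limsup_{n\to\infty}\mathsf E\big[\|X(n)\|^2\big]\le C_1.$$

The next two theorems will need no further stochastic estimates. In both, $x^*$ is assumed to be a globally asymptotically stable equilibrium of (1.2), and $e(n)=\|X(n)-x^*\|$.

**Theorem 2.2.** *Under* (A1), (A2), *and* (TS), $X(n)\to x^*$ *a.s.*

**Theorem 2.3.** *Let* (A1), (A2), *and* (BS) *hold with* $\overline\alpha\le\alpha^*$. *Then the following bounds hold, with constants independent of the stepsizes and of* $X(0)$.

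(i) *For each* $\epsilon>0$, $\ \limsup_n\mathsf P(e(n)\ge\epsilon)\le b_1(\epsilon)\,\overline\alpha$.

(ii) *If* $x^*$ *is globally exponentially stable, then* $\limsup_n\mathsf E[e(n)^2]\le b_2\,\overline\alpha$.

### 2.2. Rate of convergence

All three theorems come from one statement about the rate of approach to a ball. Let $\psi_t(x)$ be the solution of (1.2) at time $t$ starting from $x$, and let $|x|_B$ be the distance from $x$ to a set $B$. Call a closed ball $B$, possibly of radius zero, a *halving ball* if for some $T>0$,

$$|\psi_T(x)|_B\le\tfrac12|x|_B,\qquad x\in\mathbb R^d. \tag{2.1}$$

**Proposition 2.4.** *Suppose that* $h$ *is Lipschitz,* (A2) *holds, and* $B$ *is a halving ball.*

(i) *Under* (TS), $|X(n)|_B\to0$ *a.s.*

(ii) *There are positive constants* $\alpha_B,\gamma,b$, *depending only on* $h$, $B$, *and* $C_0$, *such that under* (BS) *with* $\overline\alpha\le\alpha_B$,

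$$\mathsf E\big[|X(n)|_B^2\big]\le b\,\overline\alpha+b\big(1+\|X(0)\|^2\big)e^{-\gamma\underline\alpha n},\qquad n\ge0. \tag{2.2}$$

A large ball gives Theorem 2.1, small balls about $x^*$ give Theorems 2.2 and 2.3(i), and $B=\{x^*\}$ gives Theorem 2.3(ii).

### 2.3. Further extensions

Assumption (A1) serves only to show that $\|\psi_T(x)\|\le\frac12\|x\|$ for some $T$ and all large $x$. Condition (A1′) of [3, section 2.4] assumes this directly, so that variant is covered too.

For $B=\{x^*\}$ and a sufficiently small constant stepsize, (2.2) is the finite-time mean square bound of [3, Theorem 2.4(ii)], obtained without the Markov, density, and controllability assumptions made there. We do not treat the ergodicity assertion of that theorem or the asynchronous algorithm of [3, Theorem 2.5].

## 3. Derivations

### 3.1. Stability

Let $L$ be a Lipschitz constant for $h$. We use Gronwall's inequality in the following form. If $g$ is $L$-Lipschitz, $\dot x=g(x)$, and $\|\dot y-g(y)\|\le\rho$ on $[0,t]$, then

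$$\|x(t)-y(t)\|\le e^{Lt}\big(\|x(0)-y(0)\|+\rho t\big). \tag{3.1}$$

In particular, $\psi_t$ is $e^{Lt}$-Lipschitz. Taking $y(s)=x+sh(x)$ on $[0,a]$ bounds the error of an Euler step:

$$\|x+ah(x)-\psi_a(x)\|\le Le^La^2\|h(x)\|,\qquad 0\le a\le1. \tag{3.2}$$

Recall also that a globally asymptotically stable equilibrium attracts compact sets uniformly. Indeed, given $\epsilon>0$, take an open neighborhood $O$ of the equilibrium from which solutions stay within $\epsilon$ of it. The preimages of $O$ under the time-$t$ maps form an open cover of the compact set. After the largest time in a finite subcover, every solution starting in that set is within $\epsilon$ of the equilibrium.

**Lemma 3.1.** *Under* (A1) *there are* $T>0$ *and* $R<\infty$ *such that*

$$\|\psi_T(x)\|\le\tfrac12\big(\|x\|+R\big),\qquad x\in\mathbb R^d. \tag{3.3}$$

*Consequently* $\{x:\|x\|\le R\}$ *is a halving ball.*

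*Proof.* Every $h_r$ is $L$-Lipschitz. Hence so is $h_\infty$, and $h_r\to h_\infty$ uniformly on compact sets. Since $h_\infty(cx)=ch_\infty(x)$ for $c>0$, positive multiples of solutions of (1.3) are again solutions, so the origin is globally asymptotically stable.

Choose $T>0$ such that $\|y(T)\|\le\frac14$ for every solution $y$ of (1.3) with $\|y(0)\|=1$. By (3.1), these solutions stay in the ball of radius $e^{LT}$ about the origin up to time $T$. Choose $r_0>0$ such that $\|h_r-h_\infty\|\le e^{-LT}/(4T)$ on this ball for all $r\ge r_0$.

If $r=\|x\|\ge r_0$, then $t\mapsto\psi_t(x)/r$ solves $\dot z=h_r(z)$ and starts on the unit sphere. By (3.1), at time $T$ it is within $\frac14$ of the solution of (1.3) with the same starting point. Thus $\|\psi_T(x)\|\le\frac12\|x\|$, and (3.3) holds with $R=2\max_{\|x\|\le r_0}\|\psi_T(x)\|$. Subtracting $R$ from both sides of (3.3) and taking positive parts gives (2.1). ∎

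For the next two lemmas, assume the hypotheses of Proposition 2.4, take $T$ as in (2.1), and define

$$V(x)=\sup_{t\ge0}\,2^{t/T}\,|\psi_t(x)|_B .$$

**Lemma 3.2.** *The function* $V$ *is finite and Lipschitz with constant* $K=2e^{LT}$. *With* $\delta=\min(\frac12,\,1-2^{-1/T})$,

$$V(x)\ge|x|_B,\qquad V(\psi_a(x))\le(1-\delta a)V(x),\qquad 0\le a\le1. \tag{3.4}$$

*Proof.* By (2.1), replacing $t$ by $t+T$ does not increase the expression under the supremum. The supremum may therefore be restricted to $t\in[0,T]$, where each expression is $K$-Lipschitz in $x$. Taking $t=0$ gives the first inequality. Shifting $t$ by $a$ gives $V(\psi_a(x))\le2^{-a/T}V(x)$, and $2^{-a/T}\le1-\delta a$ on $[0,1]$ by convexity. ∎

Define $S(n)$ by (1.6), with $\kappa=2K^2(L+1)^2e^{2L}/\delta\ge1$. By (3.4),

$$|Y(n)|_B^2\le S(n),\qquad |X(n)|_B^2\le\big(V(Y(n))+\|Z(n)\|\big)^2\le2S(n). \tag{3.5}$$

**Lemma 3.3.** *There is a constant* $C\ge1$, *independent of the stepsizes and of* $X(0)$, *such that whenever* $0<a(n)\le1$,

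$$\mathsf E[S(n+1)\mid\mathcal F_n]\le(1-\delta a(n))S(n)+Ca(n)^2\big(1+S(n)\big). \tag{3.6}$$

*Proof.* Write $a,X,Y,Z,S$ for the values at time $n$. By (1.5), $Y(n+1)$ is within $a(L+1)\|Z\|$ of the Euler step $Y+ah(Y)$. So by (3.2),

$$Y(n+1)=\psi_a(Y)+a\eta,\qquad \|\eta\|\le(L+1)e^L\big(\|Z\|+a\|h(Y)\|\big).$$

Lemma 3.2 now gives

$$V(Y(n+1))\le(1-\delta a)\,V(Y)+\delta a\,\frac{K\|\eta\|}{\delta}.$$

The right side is a convex combination of two numbers. By convexity of the square and the choice of $\kappa$,

$$V(Y(n+1))^2\le(1-\delta a)V(Y)^2+\kappa a\|Z\|^2+\kappa a^3\|h(Y)\|^2. \tag{3.7}$$

Next expand the squared norm of (1.4). By (A2) the cross term has conditional mean zero, and since $(1-a)^2\le1-a$,

$$\mathsf E\big[\|Z(n+1)\|^2\mid\mathcal F_n\big]\le(1-a)\|Z\|^2+C_0a^2\big(1+\|X\|^2\big). \tag{3.8}$$

Add $2\kappa$ times (3.8) to (3.7). The coefficient of $\|Z\|^2$ is $2\kappa(1-a/2)\le2\kappa(1-\delta a)$, so

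$$\mathsf E[S(n+1)\mid\mathcal F_n]\le(1-\delta a)S+\kappa a^2\Big[\|h(Y)\|^2+2C_0\big(1+\|X\|^2\big)\Big].$$

Since $h$ is Lipschitz and $B$ is bounded, (3.5) shows that the bracket is at most a constant multiple of $1+S$. ∎

*Proof of Proposition 2.4.* Since $S(0)=V(X(0))^2$, induction in (3.6) shows that every $S(n)$ is integrable. Put $\gamma=\delta/2$ and $\alpha_B=\gamma/C$. Then (3.6) implies (1.7) whenever $a(n)\le\alpha_B$.

(i) Choose $n_0$ such that $a(n)\le\alpha_B$ for all $n\ge n_0$. By (1.7),

$$S(n)+\gamma\sum_{k=n_0}^{n-1}a(k)S(k)+C\sum_{k=n}^\infty a(k)^2,\qquad n\ge n_0,$$

is a nonnegative supermartingale, so it has a finite limit a.s. The middle term is then nondecreasing and bounded, and the last term tends to zero. Hence $\sum_k a(k)S(k)<\infty$ and $S(n)$ converges. The limit must be zero because $\sum_k a(k)=\infty$. Now apply (3.5).

(ii) Take expectations in (1.7) and use $a(n)^2\le\overline\alpha\,a(n)$ to get

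$$\mathsf E[S(n+1)]-C\overline\alpha/\gamma\le(1-\gamma a(n))\big(\mathsf E[S(n)]-C\overline\alpha/\gamma\big).$$

Iterating gives $\mathsf E[S(n)]\le C\overline\alpha/\gamma+V(X(0))^2e^{-\gamma\underline\alpha n}$. The bound (2.2) follows from (3.5) and $V(x)\le V(0)+K\|x\|$. ∎

*Proof of Theorem 2.1.* Apply Proposition 2.4 to the ball $B$ of Lemma 3.1, for which $\|x\|\le R+|x|_B$. Under (TS) we get $\limsup_n\|X(n)\|\le R$ a.s., which proves (i). Part (ii) follows from (2.2) with $\alpha^*=\alpha_B$ and $C_1=2R^2+2b\alpha^*$. ∎

### 3.2. Convergence

The remaining theorems require only smaller halving balls.

**Lemma 3.4.** *If* (A1) *holds and* $x^*$ *is globally asymptotically stable for* (1.2), *then every closed ball with center* $x^*$ *and radius* $\epsilon>0$ *is a halving ball.*

*Proof.* Take $T$ and $R$ from Lemma 3.1. Iterating (3.3) gives $\|\psi_{kT}(x)\|\le2^{-k}\|x\|+R$. Hence, with $R'=R+2\|x^*\|$,

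$$\|\psi_{kT}(x)-x^*\|\le\tfrac14\|x-x^*\|+R',\qquad k\ge2.$$

When $\|x-x^*\|\ge4R'$, the right side is at most $\frac12\|x-x^*\|$. By uniform attraction we can fix $k\ge2$ such that the left side is at most $\epsilon/2$ whenever $\|x-x^*\|\le4R'$. Thus for every $x$,

$$\|\psi_{kT}(x)-x^*\|\le\tfrac12\big(\|x-x^*\|+\epsilon\big).$$

Subtracting $\epsilon$ and taking positive parts gives (2.1) with $kT$ in place of $T$. ∎

*Proof of Theorem 2.2.* By Lemma 3.4 and Proposition 2.4(i), $\limsup_n e(n)\le1/m$ a.s. for each integer $m\ge1$. ∎

*Proof of Theorem 2.3.* (i) Let $B$ be the closed ball of radius $\epsilon/2$ about $x^*$, which is a halving ball by Lemma 3.4. If $\overline\alpha\le\alpha_B$, then Markov's inequality and (2.2) give

$$\limsup_{n\to\infty}\mathsf P(e(n)\ge\epsilon)\le4b\,\overline\alpha/\epsilon^2.$$

If $\overline\alpha>\alpha_B$, every probability is at most $\overline\alpha/\alpha_B$. So we may take $b_1=\max(4b/\epsilon^2,\,1/\alpha_B)$.

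(ii) Global exponential stability means that $\|\psi_t(x)-x^*\|\le ce^{-\lambda t}\|x-x^*\|$ for some $c,\lambda>0$, all $x$, and all $t\ge0$. Hence $B=\{x^*\}$ is a halving ball. If $\overline\alpha\le\alpha_B$, the claim follows from (2.2). If $\alpha_B<\overline\alpha\le\alpha^*$, then Theorem 2.1(ii) gives

$$\limsup_{n\to\infty}\mathsf E[e(n)^2]\le2\big(C_1+\|x^*\|^2\big)\le2\big(C_1+\|x^*\|^2\big)\,\overline\alpha/\alpha_B .$$

This proves the bound in both cases. ∎
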